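\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\meas}{\operatorname{meas}}

\begin{document}

\begin{frontmatter}

\title{Modulus of Convexity of the Value Function in Maximum Hands-off Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Optimal control, sparsity, uniform convexity, linear systems, order of contact.
\end{keyword}

\begin{abstract}
This paper asks how flat the value function of maximum hands-off control can be. The plant is linear, time-invariant and controllable, with $n$ states. The input is bounded by one in Euclidean norm, and the cost is the time during which it is nonzero. For one input and a nonsingular state matrix, the value function is known to be strictly convex. We show that its modulus of convexity then has exact order $\varepsilon^{n+1}$. For any number of inputs, we give an eigenvector test for strict convexity and prove that strict convexity forces a modulus of at least $c\,\varepsilon^{n(n+1)/2+1}$. The main result is that, for every $n$, this exponent is attained by a plant with $n$ inputs. For $1<m<n$ inputs, we construct plants whose value function is strictly convex but needs an exponent of at least $mn-m(m-1)/2+1$. The exact worst case in that range is left open.
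\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

An actuator often consumes resources whenever it is switched on, however small its output. \emph{Maximum hands-off control} \cite{NQN} addresses this by steering the state to the origin with the shortest total time of actuation. That time is the $L^0$ norm of the input, and its minimum $V(\xi)$ for the initial state $\xi$ is the value function.

Ikeda and Nagahara \cite{IN} proved that $V$ is continuous and strictly convex for a controllable single-input plant with a nonsingular state matrix. They later obtained continuity and convexity without nonsingularity \cite{IN2}. Chatterjee et al.\ \cite{CNQR} derived optimality conditions for vector inputs, including inputs in a Euclidean ball. This constraint models one actuator that can be pointed in any direction.

The proof of strict convexity in \cite{IN} is by contradiction and gives no rate. For sensitivity analysis one needs an inequality of the form
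\begin{equation}
 \frac{V(\xi)+V(\xi')}{2}-V\Bigl(\frac{\xi+\xi'}{2}\Bigr)\geq c\,|\xi-\xi'|^{q}
 \label{eq:power}
\end{equation}
on the reachable set, with $c>0$. We study the least possible $q$ for controllable plants with $n$ states and $m$ inputs in the Euclidean unit ball. The constant $c$ may depend on the plant and the horizon. The results are the following.
\begin{itemize}
\item In the setting of \cite{IN}, the least exponent is $n+1$ for every plant (Theorem~\ref{thm:single}). Thus strict convexity improves to strong convexity only when $n=1$.
\item For any $m$, strict convexity is equivalent to an eigenvector condition, and it implies \eqref{eq:power} with $q=n(n+1)/2+1$ (Theorem~\ref{thm:general}).
\item For every $n$, this is exactly the least exponent of some plant $\dot x=Ax+u$ (Theorem~\ref{thm:main}).
\item For $1<m<n$, some plant with strictly convex $V$ requires $q\geq mn-m(m-1)/2+1$ (Theorem~\ref{thm:intermediate}).
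\end{itemize}
The worst exponent is therefore linear in $n$ with one input, but quadratic in $n$ under full actuation.

The closest quantitative results that we know concern reachable sets. Colombo and Nguyen \cite{CN} proved strict convexity of power type, with an optimal exponent, for reachable sets of normal linear systems; see also Veliov \cite{Vel}. Deriving growth estimates from the zeros or sublevel sets of a switching function is a standard technique in bang-bang and sparse control \cite{CN,DV,WW}. Section~\ref{sec:modulus} adapts it to $V$.

The main new step is the construction behind Theorem~\ref{thm:main}. It requires a solution of a linear differential equation in $\R^n$ whose contact with the unit sphere has order exactly $n(n+1)/2$. Counting parameters suggests a centered quadric with this contact, but gives no reason for the quadric to be an ellipsoid. For comparison, if the equation is asymptotically stable and the norm never increases along solutions, then the order is at most $2n-1$, by the work of Achleitner, Arnold and Carlen on the hypocoercivity index \cite{AAC}. We obtain an ellipsoid in every dimension by adding eigenvalues on widely separated scales.

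Section~\ref{sec:preliminaries} collects notation and standard facts, and Section~\ref{sec:problem} states the control problem. Section~\ref{sec:modulus} relates the modulus of convexity to the order of contact. Section~\ref{sec:lower} constructs plants with large exponents, and Section~\ref{sec:example} writes one out. Section~\ref{sec:conclusion} records what remains open. The appendix contains the construction of the ellipsoid.

\section{Mathematical Preliminaries}
\label{sec:preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\meas$ for Lebesgue measure, and $a_+\triangleq\max\{a,0\}$. The transpose $z^\top$ involves no complex conjugation. For a measurable $u:[0,T]\to\R^m$, the norms $\|u\|_1$ and $\|u\|_\infty$ are the integral and the essential supremum of $|u(t)|$, and
\[
 \|u\|_0\triangleq\meas\{t\in[0,T]:u(t)\neq0\}.
\]
Throughout,
\[
 N\triangleq n(n+1)/2.
\]
The letters $c$ and $C$ denote positive constants that may change from line to line.

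The \emph{modulus of convexity} of a convex function $V$ on a convex set $\mathcal R$ is
\[
 \delta(\varepsilon)\triangleq
 \inf_{\substack{\xi,\xi'\in\mathcal R\\|\xi-\xi'|\geq\varepsilon}}
 \biggl[\frac{V(\xi)+V(\xi')}{2}-V\Bigl(\frac{\xi+\xi'}{2}\Bigr)\biggr].
\]
The bracket does not change when an affine function is added to $V$. Inequality \eqref{eq:power} says that $\delta(\varepsilon)\geq c\varepsilon^q$ for all $\varepsilon>0$. We write $a\asymp b$ if $cb\leq a\leq Cb$ in the limit under discussion, which for $\delta$ is $\varepsilon\to0$.

We use four standard facts.
\begin{enumerate}
\item[(F1)] A solution of a scalar homogeneous linear differential equation of order $d$ with constant coefficients is determined by its derivatives of orders $0,\dots,d-1$ at any one point, and these may be prescribed freely. Hence every zero of a nonzero solution has order at most $d-1$. We call such an equation simply an \emph{equation of order $d$}.
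\item[(F2)] The pair $(A,B)$ is controllable if and only if $B^\top z\neq0$ for every complex eigenvector $z$ of $A^\top$ (the Hautus test).
\item[(F3)] If $g:[0,T]\to\R^d$ is integrable and $a:[0,T]\to[0,1]$ is measurable, then $\int_0^T ag\,dt=\int_E g\,dt$ for some measurable $E\subset[0,T]$ (Lyapunov's theorem; see \cite{HL}).
\item[(F4)] If $j\geq1$ and a real $C^j$ function $f$ satisfies $|f^{(j)}|\geq c$ on an interval $J$, then
\[
 \meas\{t\in J:|f(t)|\leq\eta\}\leq C_j(\eta/c)^{1/j},
\]
where $C_j$ depends only on $j$ (see \cite{CCW}).
\end{enumerate}

\begin{lem}
\label{lem:sublevel}
Let $k\geq1$, and let $\mathcal F$ be a compact subset of $C^{k+1}[0,T]$. Suppose that $f,f',\dots,f^{(k)}$ have no common zero for any $f\in\mathcal F$. Then there is $C$ such that
\[
 \meas\{t\in[0,T]:|f(t)|\leq\eta\}\leq C\eta^{1/k}
\]
for all $f\in\mathcal F$ and $\eta>0$.
\end{lem}
\begin{pf}
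By compactness, there is $c>0$ with $\max_{j\leq k}|f^{(j)}(t)|\geq2c$ for all $f$ and $t$, and the derivatives up to order $k+1$ are uniformly bounded. So there is a finite partition of $[0,T]$, independent of $f$, such that on each interval some $|f^{(j)}|$ with $j\leq k$ stays at least $c$. Let $\eta<c$. Intervals with $j=0$ contribute nothing, and by (F4) each other interval contributes at most $C_j(\eta/c)^{1/k}$. For $\eta\geq c$, bound the measure by $T$.
\qed
\end{pf}

\section{Maximum Hands-off Control Problem}
\label{sec:problem}

Fix $T>0$. The plant is
\begin{equation}
 \dot x(t)=Ax(t)+Bu(t),\quad 0\leq t\leq T,
 \label{eq:plant}
\end{equation}
with $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$. A \emph{control} is a measurable function $u:[0,T]\to\R^m$ with $\|u\|_\infty\leq1$. The following hypothesis is in force for the rest of the paper.

\begin{assum}
\label{assum:controllable}
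The plant \eqref{eq:plant} is controllable.
\end{assum}

A control $u$ steers $x(0)=\xi$ to $x(T)=0$ exactly when $\xi$ equals
\[
 \Phi(u)\triangleq-\int_0^Te^{-At}Bu(t)\,dt.
\]
Let $\mathcal U(\xi)$ be the set of these controls, and let $\mathcal R\triangleq\{\xi:\mathcal U(\xi)\neq\emptyset\}$ be the \emph{reachable set}. It is convex, and by controllability it has the origin as an interior point.

\begin{prob}[Maximum hands-off control]
Given $\xi\in\mathcal R$, minimize $\|u\|_0$ over $u\in\mathcal U(\xi)$.
\end{prob}

We denote the optimal value by $V(\xi)$ and the modulus of convexity of $V$ on $\mathcal R$ by $\delta$. The next lemma is the familiar $L^0$--$L^1$ equivalence \cite{NQN,IN,IN2}, with a proof that covers vector inputs.

\begin{lem}
\label{lem:equivalence}
For $\xi\in\mathcal R$, we have $V(\xi)=\min_{u\in\mathcal U(\xi)}\|u\|_1$. The function $V$ is convex, and $V(s\xi)\to V(\xi)$ as $s\uparrow1$.
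\end{lem}
\begin{pf}
The controls with $\|u\|_1\leq\alpha$ form a weakly compact convex subset of $L^2$, and $\Phi$ is linear and weakly continuous. Hence the $L^1$ minimum exists and is convex and lower semi-continuous in $\xi$.

Every control satisfies $\|u\|_1\leq\|u\|_0$. Conversely, write a control as $u=|u|\,e$ with $|e(t)|=1$. Apply (F3) to $a=|u|$ and $g(t)=(e^{-At}Be(t),1)$. The control $v$ that equals $e$ on $E$ and zero elsewhere has $\Phi(v)=\Phi(u)$ and $\|v\|_0=\|u\|_1$. So the two minima agree. The last claim follows from lower semi-continuity and $V(s\xi)\leq sV(\xi)$.
\qed
\end{pf}

In \cite{IN}, the $L^0$ norm is the measure of the closure of $\{t:u(t)\neq0\}$. Under the hypotheses of that paper, its value function also equals the $L^1$ minimum, so it is the function $V$ studied here.

\section{Modulus of Convexity of Value Function}
\label{sec:modulus}

For $p\in\R^n$, define
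\[
 y_p(t)\triangleq B^\top e^{-A^\top t}p,\qquad f_p(t)\triangleq|y_p(t)|^2-1.
\]
By controllability, $p\mapsto\|y_p\|_\infty$ is a norm. The associated extremal control (cf.\ \cite{CNQR}) and its initial state are
\[
 u_p(t)\triangleq\begin{cases}-y_p(t)/|y_p(t)|,&f_p(t)>0,\\0,&f_p(t)\leq0,\end{cases}
 \qquad \xi_p\triangleq\Phi(u_p).
\]
Let $\kappa\in\{1,2,\dots,\infty\}$ be the supremum over $p$ of the order of vanishing of $f_p$ at $t=0$. We call it the \emph{contact order} of the plant. It does not depend on $T$. A time shift of $f_p$ is again of the form $f_{p'}$, so $\kappa$ bounds the order of every zero of every $f_p$.

For $y\in\R^m$ and $|v|\leq1$, put
\[
 \psi(y,v)\triangleq|v|+y^\top v+(|y|-1)_+\geq0.
\]
For a control $u$, put
\begin{equation}
 \begin{split}
 \Delta_p(u)&\triangleq\int_0^T\psi\bigl(y_p(t),u(t)\bigr)\,dt\\
 &=\|u\|_1-p^\top\Phi(u)+\int_0^T(|y_p|-1)_+\,dt.
 \end{split}
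 \label{eq:Delta}
\end{equation}
Then $\Delta_p\geq0$ and $\Delta_p(u_p)=0$. Lemma~\ref{lem:equivalence} gives
\begin{equation}
 \begin{split}
 G_p(\xi)&\triangleq\min_{u\in\mathcal U(\xi)}\Delta_p(u)\\
 &=V(\xi)-V(\xi_p)-p^\top(\xi-\xi_p)\geq0.
 \end{split}
 \label{eq:G}
\end{equation}
Thus $G_p$ is the height of $V$ above its supporting plane of slope $p$. The next two lemmas bound this height from both sides.

\begin{lem}
\label{lem:flat}
Suppose $f_p(0)=0$. For every small $h>0$, there are $\xi^0,\xi^1\in\mathcal R$ such that
\begin{equation}
 \begin{gathered}
 |\xi^1-\xi^0|\geq h/(2|p|),\\
 G_p(\xi^0)+G_p(\xi^1)\leq\int_0^h|f_p(t)|\,dt.
 \end{gathered}
 \label{eq:flat}
\end{equation}
Consequently, if $f_p(t)=O(t^k)$ at $t=0$, then $\delta(\varepsilon)\leq C\varepsilon^{k+1}$ for small $\varepsilon$. If $f_p\equiv0$, then $V$ is not strictly convex.
\end{lem}
\begin{pf}
Take $h\leq T$ so small that $|y_p|\geq1/2$ on $[0,h]$. On this interval let $u^0=0$ and $u^1=-y_p/|y_p|$. Elsewhere let both equal $u_p$. Put $\xi^i=\Phi(u^i)$. Then
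\begin{gather*}
 p^\top(\xi^1-\xi^0)=\int_0^h|y_p|\,dt\geq h/2,\\
 \Delta_p(u^0)+\Delta_p(u^1)=\int_0^h\bigl||y_p|-1\bigr|\,dt\leq\int_0^h|f_p|\,dt.
\end{gather*}
This proves \eqref{eq:flat}. Since $G_p-V$ is affine and $G_p\geq0$ at the midpoint of $\xi^0$ and $\xi^1$, we get $\delta(h/(2|p|))\leq\frac12\int_0^h|f_p|\,dt$. If $f_p\equiv0$, then $G_p$ vanishes on the segment from $\xi^0$ to $\xi^1$, so $V$ is affine there.
\qed
\end{pf}

\begin{lem}
\label{lem:growth}
Let $k\geq1$ and $\mathcal P\subset\R^n$. Suppose that
\begin{equation}
 \meas\bigl\{t\in[0,T]:\bigl||y_p(t)|-1\bigr|\leq\eta\bigr\}\leq C\eta^{1/k}
 \label{eq:measure}
\end{equation}
for all $p\in\mathcal P$ and $0<\eta\leq1$. Then there is $c>0$ such that
\begin{align}
 \Delta_p(u)&\geq c\|u-u_p\|_1^{k+1},\label{eq:growth-u}\\
 G_p(\xi)&\geq c|\xi-\xi_p|^{k+1}\label{eq:growth-xi}
\end{align}
for all $p\in\mathcal P$, all controls $u$, and all $\xi\in\mathcal R$. If $\mathcal P=\R^n$, then \eqref{eq:power} holds with $q=k+1$.
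\end{lem}
\begin{pf}
Fix $t$, and write $y=y_p(t)$, $v=u(t)$, $\sigma=||y|-1|$ and $\psi=\psi(y,v)$. If $|y|\leq1$, then $u_p(t)=0$ and $\psi\geq\sigma|v|$. If $|y|>1$, then $e=u_p(t)$ is a unit vector and
\[
 \psi=(|v|-e^\top v)+\sigma(1-e^\top v).
\]
In this case $\sigma(1-|v|)\leq\psi$ and
\[
 \bigl|v-|v|e\bigr|^2=2|v|(|v|-e^\top v)\leq2\psi.
\]
In both cases we obtain
\[
 |v-u_p(t)|\leq\mathbf 1_{\{\sigma\leq\eta\}}+\psi/\eta+\sqrt{2\psi}.
\]
Integration gives, with $\Delta=\Delta_p(u)$,
\[
 \|u-u_p\|_1\leq C\eta^{1/k}+\Delta/\eta+\sqrt{2T\Delta}.
\]
If $0<\Delta\leq1$, choose $\eta=\Delta^{k/(k+1)}$. If $\Delta=0$, let $\eta\to0$. If $\Delta>1$, use $\|u-u_p\|_1\leq2T$. This proves \eqref{eq:growth-u}. Inequality \eqref{eq:growth-xi} follows because $|\Phi(u)-\xi_p|\leq C\|u-u_p\|_1$.

Now let $\mathcal P=\R^n$. Suppose first that $\zeta=(\xi+\xi')/2$ is interior to $\mathcal R$, and choose a subgradient $p$ of $V$ at $\zeta$. Then $\zeta$ minimizes $G_p$, so $G_p(\zeta)=0$, and $\zeta=\xi_p$ by \eqref{eq:growth-xi}. The left side of \eqref{eq:power} is therefore
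\[
 \tfrac12\bigl(G_p(\xi)+G_p(\xi')\bigr)\geq c\,\bigl|(\xi-\xi')/2\bigr|^{k+1}.
\]
In general, apply this to $s\xi$ and $s\xi'$ with $0<s<1$, and let $s\uparrow1$ using Lemma~\ref{lem:equivalence}.
\qed
\end{pf}

These lemmas characterize strict convexity and bound the exponent.

\begin{thm}
\label{thm:general}
Under Assumption~\ref{assum:controllable}, the following are equivalent.
\begin{enumerate}
\item[(a)] $V$ is strictly convex on $\mathcal R$.
\item[(b)] No $f_p$ vanishes identically.
\item[(c)] $A$ is nonsingular, and $z^\top BB^\top z\neq0$ for every complex eigenvector $z$ of $A^\top$ whose eigenvalue is purely imaginary.
\item[(d)] Inequality \eqref{eq:power} holds with $q=N+1$.
\end{enumerate}
If they hold, then $\kappa\leq N$. Moreover, $\kappa+1$ is the least $q$ such that, for every bounded $\mathcal P\subset\R^n$, there is $c>0$ with $G_p(\xi)\geq c|\xi-\xi_p|^q$ for all $p\in\mathcal P$ and $\xi\in\mathcal R$.
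\end{thm}
\begin{pf}
Lemma~\ref{lem:flat} gives (a)$\Rightarrow$(b), and (d)$\Rightarrow$(a) holds because $V$ is convex.

Assume (b). Put $\pi(t)=e^{-A^\top t}p$. The matrix $X=\pi\pi^\top$ satisfies $\dot X=-A^\top X-XA$ in the $N$-dimensional space of symmetric matrices, and $|y_p|^2$ is linear in $X$. By the Cayley--Hamilton theorem, all the functions $f_p$ solve one real equation of order $N+1$. Hence $\kappa\leq N$ by (F1).

The continuous function $p\mapsto\|f_p\|_\infty$ is positive and tends to infinity with $|p|$. It therefore has a positive minimum. Apply Lemma~\ref{lem:sublevel} with $k=N$ to the solutions of the equation that have supremum norm one, among which are the functions $f_p/\|f_p\|_\infty$. Since $||y_p|-1|\leq\eta\leq1$ implies $|f_p|\leq3\eta$, we obtain \eqref{eq:measure} with $k=N$ and $\mathcal P=\R^n$. Lemma~\ref{lem:growth} gives (d).

Suppose that (c) fails. If $A$ is singular, take a real $p\neq0$ with $A^\top p=0$. Then $y_p$ is constant, and it is nonzero by (F2). Otherwise, take an eigenvector $z$ with $A^\top z=-i\omega z$ such that $v=B^\top z$ satisfies $v^\top v=0$. Again $v\neq0$ by (F2). For $p=\operatorname{Re}z$, we have
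\[
 |y_p(t)|^2=\bigl|\operatorname{Re}(e^{i\omega t}v)\bigr|^2=|v|^2/2.
\]
In either case, a multiple of $p$ violates (b).

Conversely, suppose $f_p\equiv0$. By analyticity, $|y_p|=1$ on $\R$. Controllability gives
\[
 |\pi(t)|\leq C\max_{0\leq s\leq T}|y_p(t+s)|,
\]
so $\pi$ is bounded on $\R$. Hence $\pi(t)=\sum_\omega e^{i\omega t}z_\omega$, where $\omega$ runs over a nonempty finite symmetric subset of $\R$, $z_\omega\neq0$, and $A^\top z_\omega=-i\omega z_\omega$. Let $\omega$ be the largest frequency. If $\omega=0$, then $A$ is singular. If $\omega>0$, the coefficient of $e^{2i\omega t}$ in $y_p^\top y_p\equiv1$ is $z_\omega^\top BB^\top z_\omega$, which must vanish. So (c) fails.

For the last claim, we may take $\mathcal P$ compact. Lemma~\ref{lem:sublevel} applies to $\{f_p:p\in\mathcal P\}$ with $k=\kappa$, and \eqref{eq:growth-xi} gives the exponent $\kappa+1$. Now choose $p$ for which $f_p$ vanishes to order $\kappa$ at $0$. One of the two points in \eqref{eq:flat} is at distance at least $h/(4|p|)$ from $\xi_p$, and $G_p=O(h^{\kappa+1})$ there. No smaller exponent is possible.
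\qed
\end{pf}

For $m=1$, condition (c) reduces to $\det A\neq0$ by (F2). The nonsingularity assumed in \cite{IN} is thus necessary for strict convexity. In that setting all plants have the same exponent.

\begin{thm}
\label{thm:single}
If $m=1$, Assumption~\ref{assum:controllable} holds and $A$ is nonsingular, then $\delta(\varepsilon)\asymp\varepsilon^{n+1}$.
\end{thm}
\begin{pf}
Let $\chi$ be the characteristic polynomial of $-A$. Each $y_p$ lies in the solution space of $\chi(d/dt)y=0$. Since $\chi(0)\neq0$, the constants $\pm1$ have positive distance from this space in the supremum norm. So the functions $y_p\mp1$ have norms bounded away from zero, and they all solve one equation of order $n+1$. After normalization, Lemma~\ref{lem:sublevel} gives \eqref{eq:measure} with $k=n$ and $\mathcal P=\R^n$. Lemma~\ref{lem:growth} then gives $\delta(\varepsilon)\geq c\varepsilon^{n+1}$.

By controllability, there is $p$ with $p^\top B=1$ and $p^\top A^jB=0$ for $1\leq j<n$. Then $f_p(t)=O(t^n)$, and Lemma~\ref{lem:flat} gives the reverse bound.
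\qed
\end{pf}

\section{Flatness of Value Function}
\label{sec:lower}

We now show that the exponent $N+1$ in Theorem~\ref{thm:general} cannot be lowered in any dimension. The key is the following lemma.

\begin{lem}
\label{lem:contact}
For every $n\geq1$, there are $F\in\R^{n\times n}$, with eigenvalues $\lambda_1,\dots,\lambda_n$, and a real solution $y$ of $\dot y=Fy$ such that:
\begin{enumerate}
\item[(i)] the $N+1$ numbers $0$ and $\lambda_i+\lambda_j$, $i\leq j$, are distinct;
\item[(ii)] $y(t)=S(e^{\lambda_1t},\dots,e^{\lambda_nt})^\top$ for an invertible complex matrix $S$;
\item[(iii)] $|y(t)|^2=1+\gamma t^N+O(t^{N+1})$ as $t\to0$, with $\gamma>0$.
\end{enumerate}
\end{lem}
\begin{pf}
The construction is given in Appendix~\ref{sec:appendix}.
\qed
\end{pf}

Property (i) excludes $\lambda+\bar\lambda=0$. Hence $F$ has no eigenvalue on the imaginary axis.

\begin{thm}
\label{thm:main}
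For every $n\geq1$, there is $A\in\R^{n\times n}$ such that, for every $T>0$, the value function of $\dot x=Ax+u$ is strictly convex and
\[
 \delta(\varepsilon)\asymp\varepsilon^{n(n+1)/2+1}.
\]
\end{thm}
\begin{pf}
Take $F$ and $y$ from Lemma~\ref{lem:contact}, and set $A=-F^\top$, $B=I$ and $p=y(0)$. The plant is controllable and satisfies condition (c) of Theorem~\ref{thm:general}. Hence $V$ is strictly convex and $\delta(\varepsilon)\geq c\varepsilon^{N+1}$. Since $y_p=y$, we have $f_p(t)=O(t^N)$, and Lemma~\ref{lem:flat} gives the reverse bound.
\qed
\end{pf}

Appending zero columns to $B$ does not change $f_p$. Therefore $N+1$ is the exact worst exponent for every $m\geq n$.

The same plant limits the stability of sparse optimal controls under changes of a terminal cost.

\begin{cor}
Suppose that Assumption~\ref{assum:controllable} holds and $V$ is strictly convex. For fixed $x(0)$ and free $x(T)$, the control $u_p$ is the unique minimizer of $\|u\|_0+p^\top e^{-AT}x(T)$, up to null sets, and
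\[
 \|u_p-u_{p'}\|_1\leq C|p-p'|^{1/N}\quad\text{for all }p,p'\in\R^n.
\]
For the plant of Theorem~\ref{thm:main}, the exponent $1/N$ cannot be increased, even for $p,p'$ in bounded sets.
\end{cor}
\begin{pf}
Since $e^{-AT}x(T)=x(0)-\Phi(u)$, the cost equals $\Delta_p(u)+\|u\|_0-\|u\|_1$ plus a constant. The proof of Theorem~\ref{thm:general} gives \eqref{eq:growth-u} with $k=N$ for all $p$. As $\|u_p\|_0=\|u_p\|_1$, the first claim follows. Next, \eqref{eq:Delta} gives
\begin{align*}
 c\|u_p-u_{p'}\|_1^{N+1}&\leq\Delta_p(u_{p'})+\Delta_{p'}(u_p)\\
 &=(p-p')^\top(\xi_p-\xi_{p'})\\
 &\leq C|p-p'|\,\|u_p-u_{p'}\|_1,
\end{align*}
which proves the estimate.

For sharpness, take $p$ as in the proof of Theorem~\ref{thm:main} and $p'=(1-\varepsilon)p$. For small $\varepsilon>0$, we have $0<f_p\leq\varepsilon$ on an interval $(0,c\varepsilon^{1/N})$. On this interval $|u_p|=1$, whereas $u_{p'}=0$ because $(1-\varepsilon)^2(1+\varepsilon)<1$.
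\qed
\end{pf}

With fewer inputs, we slow down the trajectory of Lemma~\ref{lem:contact} and add further modes. Each added state raises the order of contact by $m$.

\begin{thm}
\label{thm:intermediate}
Let $1<m<n$ and $D\triangleq mn-m(m-1)/2$. There is a controllable plant with $n$ states and $m$ inputs such that, for every $T>0$, the function $V$ is strictly convex and $\delta(\varepsilon)\leq C\varepsilon^{D+1}$ for small $\varepsilon$.
\end{thm}
\begin{pf}
Put $M=m(m+1)/2$ and $r=n-m$, so that $D=M+rm$. Take $F$, $y$ and $\gamma$ from Lemma~\ref{lem:contact} in dimension $m$.

For a nonzero real symmetric matrix $K$, properties (i) and (ii) show that $y^\top Ky$ is a nonzero solution of an equation of order $M$. By (F1), the map from $K$ to the first $M$ Taylor coefficients of $y^\top Ky$ is injective, hence bijective. The same argument applies to $w^\top y$ with $w\in\R^m$. So there are symmetric matrices $K_j$ and a basis $w_0,\dots,w_{m-1}$ of $\R^m$ with
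\begin{align*}
 y(s)^\top K_jy(s)&=s^j+O(s^M),&&0\leq j<M,\\
 w_j^\top y(s)&=s^j+O(s^m),&&0\leq j<m.
\end{align*}

Introduce $D$ real parameters $a_j$ $(0\leq j<M)$ and $b_{kj}$ $(1\leq k\leq r$, $0\leq j<m)$. For small $\theta$, set
\begin{gather*}
 Q=I+\sum_{j<M}a_j\theta^{M-j}K_j,\qquad v_k=\sum_{j<m}b_{kj}\theta^{M-j}w_j,\\
 Y(t)=Q^{1/2}y(\theta t)+Q^{-1/2}\sum_{k=1}^re^{kt}v_k.
\end{gather*}
The matrix $Q$ is positive definite for bounded $a$ and small $\theta$. The function $\Psi\triangleq\theta^{-M}(|Y|^2-1)$ is
\begin{align*}
 \Psi={}&\theta^{-M}\bigl(|y(\theta t)|^2-1\bigr)\\
 &+\sum_ja_j\theta^{-j}y(\theta t)^\top K_jy(\theta t)\\
 &+2\sum_{k,j}b_{kj}e^{kt}\theta^{-j}w_j^\top y(\theta t)\\
 &+\theta^{-M}\sum_{k,l}e^{(k+l)t}v_k^\top Q^{-1}v_l.
\end{align*}
Each $v_k$ is divisible by $\theta^{M-m+1}$. The last line is therefore divisible by $\theta^{M-2m+2}$, and
\[
 M-2m+2=(m^2-3m+4)/2\geq1.
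\]
Thus $\Psi$ extends analytically in $(t,a,b,\theta)$ to $\theta=0$, where it equals
\[
 \Psi_0(t)=\gamma t^M+\sum_{j<M}a_jt^j+2\sum_{k,j}b_{kj}t^je^{kt}.
\]

Making $\Psi_0$ vanish to high order is a classical Hermite--Pad\'e problem for exponentials. The $D$ functions multiplying the parameters form a basis of solutions of an equation of order $D$. By (F1), the map from $(a,b)$ to the first $D$ Taylor coefficients of $\Psi_0$ is an invertible affine map. Let $(a^0,b^0)$ be its zero.

For each $k$, some $b^0_{kj}$ is nonzero. Otherwise $\Psi_0$ would solve an equation of order $D+1-m\leq D$ and have a zero of order at least $D$. It would then vanish identically, contrary to $\gamma\neq0$.

By the implicit function theorem, for small $\theta>0$ there is $(a,b)$ near $(a^0,b^0)$ such that $|Y(t)|^2=1+O(t^D)$ and all $v_k\neq0$. Define
\begin{gather*}
 -A^\top=\operatorname{diag}(\theta F,1,2,\dots,r),\\
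 B^\top=\bigl[\,Q^{1/2},\ Q^{-1/2}v_1,\ \dots,\ Q^{-1/2}v_r\,\bigr].
\end{gather*}
For small $\theta$, the diagonal blocks have disjoint spectra. Each eigenvector of $A^\top$ then lies in one block and is not annihilated by $B^\top$. The plant is controllable by (F2). No eigenvalue lies on the imaginary axis, so $V$ is strictly convex by Theorem~\ref{thm:general}. Finally, $y_p=Y$ for $p=(y(0)^\top,1,\dots,1)^\top$, and Lemma~\ref{lem:flat} completes the proof.
\qed
\end{pf}

\section{Example}
\label{sec:example}

Let $n=m=3$, let
\[
 A=\begin{bmatrix}-1&0&0\\0&1&-4\\0&4&1\end{bmatrix},
\]
and choose $B$ with
\[
 BB^\top=\frac1{3700}\begin{bmatrix}1258&442&136\\442&1558&-61\\136&-61&1587\end{bmatrix}.
\]
This matrix is positive definite by diagonal dominance. So $B$ exists and is invertible, and a change of state coordinates turns it into the identity. The eigenvalues of $A$ are $-1$ and $1\pm4i$. Hence $V$ is strictly convex.

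For $p=(1,1,0)^\top$, we have
\[
 e^{-A^\top t}p=(e^t,\ e^{-t}\cos4t,\ e^{-t}\sin4t)^\top,
\]
and therefore
\begin{align*}
 7400\,|y_p(t)|^2={}&2516e^{2t}+1768\cos4t+544\sin4t\\
 &+e^{-2t}(3145-29\cos8t-122\sin8t).
\end{align*}
The terms of degrees one to five in the Taylor series cancel, leaving
\[
 f_p(t)=\tfrac{272}{45}\,t^6+O(t^7).
\]
Theorem~\ref{thm:general} and Lemma~\ref{lem:flat} give $\delta(\varepsilon)\asymp\varepsilon^7$. With the same $A$ and any single input that makes the plant controllable, Theorem~\ref{thm:single} gives $\delta(\varepsilon)\asymp\varepsilon^4$.

\section{Conclusion}
\label{sec:conclusion}

For controllable plants with inputs in the Euclidean unit ball, strict convexity of the maximum hands-off value function always has a power rate. The exponent is exactly $n+1$ with one input. With at least $n$ inputs, its worst value is exactly $n(n+1)/2+1$. For $1<m<n$, the worst value lies between $mn-m(m-1)/2+1$ and $n(n+1)/2+1$, and we have not determined it. In particular, we do not know whether it grows linearly in $n$ for two inputs. The plants of Section~\ref{sec:lower} are specially tuned, and we make no claim that their exponents are typical.

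\begin{thebibliography}{99}

\bibitem{AAC}
F.~Achleitner, A.~Arnold, and E.~A. Carlen.
The hypocoercivity index for the short time behavior of linear time-invariant ODE systems.
arXiv:2109.10784.

\bibitem{CCW}
A.~Carbery, M.~Christ, and J.~Wright.
Multidimensional van der Corput and sublevel set estimates.
\emph{J. Amer. Math. Soc.}, 12:981--1015, 1999.

\bibitem{CNQR}
D.~Chatterjee, M.~Nagahara, D.~E. Quevedo, and K.~S. Mallikarjuna Rao.
Characterization of maximum hands-off control.
\emph{Systems Control Lett.}, 94:31--36, 2016.

\bibitem{CN}
G.~Colombo and K.~T. Nguyen.
On the minimum time function around the origin.
\emph{Math. Control Relat. Fields}, 3:51--82, 2013.

\bibitem{DV}
A.~Dom\'inguez Corella and V.~M. Veliov.
H\"older regularity in bang-bang type affine optimal control problems.
arXiv:2511.14459.

\bibitem{HL}
H.~Hermes and J.~P. LaSalle.
\emph{Functional Analysis and Time Optimal Control}.
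Academic Press, 1969.

\bibitem{IN}
T.~Ikeda and M.~Nagahara.
Value function in maximum hands-off control.
arXiv:1412.7840, 2014.

\bibitem{IN2}
T.~Ikeda and M.~Nagahara.
Maximum hands-off control without normality assumption.
arXiv:1511.05757, 2015.

\bibitem{NQN}
M.~Nagahara, D.~E. Quevedo, and D.~Ne\v{s}i\'c.
Maximum hands-off control: a paradigm of control effort minimization.
\emph{IEEE Trans. Automat. Control}, 61:735--747, 2016.

\bibitem{Vel}
V.~M. Veliov.
On the convexity of integrals of multivalued mappings: applications in control theory.
\emph{J. Optim. Theory Appl.}, 54:541--563, 1987.

\bibitem{WW}
G.~Wachsmuth and D.~Wachsmuth.
Convergence and regularization results for optimal control problems with sparsity functional.
\emph{ESAIM Control Optim. Calc. Var.}, 17:858--886, 2011.

\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{lem:contact}}
\label{sec:appendix}

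\subsection{Lemmas}

Let $\Lambda=\{\lambda_1,\dots,\lambda_n\}\subset\mathbb C$ be closed under conjugation. Call $\Lambda$ \emph{regular} if the real polynomial
\[
 P_\Lambda(s)\triangleq s\prod_{i\leq j}(s-\lambda_i-\lambda_j),
\]
which has degree $N+1$, has only simple roots.

Let $P$ be any monic real multiple of $P_\Lambda$ with simple roots. For a root $\mu$ of $P$, define the weight
\[
 c_P(\mu)\triangleq-P'(0)/P'(\mu).
\]
Define a matrix $H(\Lambda,P)$, indexed by $\alpha,\beta\in\Lambda$, by
\[
 H_{\alpha\beta}\triangleq
 \begin{cases}
 c_P(\alpha+\bar\beta),&\alpha=\bar\beta,\\
 \frac12c_P(\alpha+\bar\beta),&\alpha\neq\bar\beta.
 \end{cases}
\]
It is Hermitian because $c_P(\bar\mu)=\overline{c_P(\mu)}$. Call $\Lambda$ \emph{good} if it is regular, $P_\Lambda'(0)<0$, and $H(\Lambda,P_\Lambda)$ is positive definite.

We will build good sets of all sizes. Two observations are used repeatedly. First, suppose $\tilde P=PR$, where $R$ is monic of fixed degree and all its roots tend to infinity. Then, for each root $\mu$ of $P$,
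\begin{equation}
 c_{\tilde P}(\mu)=c_P(\mu)\,R(0)/R(\mu)\to c_P(\mu).
 \label{eq:old}
\end{equation}
Second, for every $n\geq1$,
\begin{equation}
 n-1-N/2=-(n^2-3n+4)/4<0.
 \label{eq:negative}
\end{equation}
In the next three lemmas, $n$ and $N$ refer to the original set $\Lambda$, which stays fixed while the new elements tend to infinity.

\begin{lem}
\label{lem:pair}
Let $\Lambda$ be regular, let $\tau\in\R$ satisfy $P_\Lambda(\tau)\neq0$, and put $P(s)=(s-\tau)P_\Lambda(s)$. Suppose that $P'(0)<0$, $c_P(\tau)>0$, and $H(\Lambda,P)$ is positive definite. Then $\tilde\Lambda=\Lambda\cup\{\tau/2\pm i\Omega\}$ is good for all large $\Omega>0$.
\end{lem}
\begin{pf}
We have $\tilde P\triangleq P_{\tilde\Lambda}=PR$, where $R$ has the $2n+2$ roots
\[
 \lambda+\tau/2\pm i\Omega\quad(\lambda\in\Lambda),\qquad \tau\pm2i\Omega.
\]
For large $\Omega$, all roots of $\tilde P$ are simple and $R$ has no real root. So $R(0)>0$, and $-\tilde P'(0)\asymp\Omega^{2n+2}$.

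A root $\mu=\lambda+\tau/2\pm i\Omega$ is at fixed nonzero distances from $n-1$ other roots. It is at distances of order $\Omega$ from the remaining $N+n+4$. Hence $c_{\tilde P}(\mu)=O(\Omega^{n-N-2})$.

A root $\mu=\tau\pm2i\Omega$ is at distances of order $\Omega$ from all $N+2n+3$ other roots. Hence $c_{\tilde P}(\mu)=O(\Omega^{-N-1})$.

All these weights tend to zero. The two new diagonal entries of the matrix equal $\frac12c_{\tilde P}(\tau)$. By \eqref{eq:old},
\[
 H(\tilde\Lambda,\tilde P)\to\operatorname{diag}\bigl(H(\Lambda,P),\tfrac12c_P(\tau),\tfrac12c_P(\tau)\bigr),
\]
which is positive definite.
\qed
\end{pf}

\begin{lem}
\label{lem:plus-one}
If $\Lambda$ is good and $n$ is odd, then $\tilde\Lambda=\Lambda\cup\{L\}$ is good for all large $L>0$.
\end{lem}
\begin{pf}
Write $P=P_\Lambda$. Then
\[
 \tilde P(s)\triangleq P_{\tilde\Lambda}(s)=P(s)(s-2L)\prod_{\lambda\in\Lambda}(s-L-\lambda),
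\]
and its roots are simple for large $L$. Since $n$ is odd,
\begin{align*}
 \tilde P'(0)&\sim2P'(0)L^{n+1}<0,\\
 \tilde P'(2L)&\sim2^{N+1}L^{N+n+1},\\
 |\tilde P'(L+\lambda)|&\asymp L^{N+2}.
\end{align*}
It follows that
\begin{gather*}
 L^Nc_{\tilde P}(2L)\to-2^{-N}P'(0)>0,\\
 c_{\tilde P}(L+\lambda)=O(L^{n-N-1}).
\end{gather*}
Multiply the new row and the new column of $H(\tilde\Lambda,\tilde P)$ by $L^{N/2}$. By \eqref{eq:old} and \eqref{eq:negative}, the resulting congruent matrix tends to the positive definite matrix
\[
 \operatorname{diag}\bigl(H(\Lambda,P),-2^{-N}P'(0)\bigr).
\]
This proves the lemma.
\qed
\end{pf}

For even $n$, this step would give the new diagonal entry the wrong sign. The next lemma avoids the obstruction by passing from one odd size to another.

\begin{lem}
\label{lem:plus-four}
If there is a good set of odd size $n$, then there is a good set of size $n+4$.
\end{lem}
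\begin{pf}
Let $\Lambda$ be good of size $n$, and write $P=P_\Lambda$. Put
\[
 \tilde\Lambda=\Lambda\cup\{4L,6L\},\qquad \tilde P(s)=(s-5L)P_{\tilde\Lambda}(s).
\]
We check the hypotheses of Lemma~\ref{lem:pair} for $\tilde\Lambda$ and $\tau=5L$, with $L>0$ large.

Besides the roots of $P$, the polynomial $\tilde P$ has the $2n+4$ roots
\[
 4L+\lambda,\ \ 6L+\lambda\ \ (\lambda\in\Lambda),\qquad 5L,\ 8L,\ 10L,\ 12L.
\]
All its roots are simple for large $L$. Since $2n+4$ is even, $\tilde P'(0)\sim-\nu L^{2n+4}$ for some $\nu>0$. Also,
\[
 \tilde P'(5L)\sim5^{N+1}(-1)^n(-3)(-5)(-7)L^{N+2n+4}.
\]
This is positive because $n$ is odd. Thus $\tilde P'(0)<0$ and $c_{\tilde P}(5L)>0$ for large $L$.

It remains to treat $H(\tilde\Lambda,\tilde P)$. Put
\[
 \rho(s)=s^{N+1}(s-4)^n(s-5)(s-6)^n.
\]
After division by $L^{N+2n+4}$, the values of $\tilde P'$ at $8L$, $10L$ and $12L$ tend to $8\rho(8)$, $-4\rho(10)$ and $8\rho(12)$, respectively. Hence $L^N$ times the block indexed by $\{4L,6L\}$ tends to
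\[
 H_*=\frac\nu8\begin{bmatrix}1/\rho(8)&-1/\rho(10)\\-1/\rho(10)&1/\rho(12)\end{bmatrix}.
\]
For each $d\in\{0,4,5,6\}$, we have
\[
 (10-d)^2>(8-d)(12-d)>0.
\]
So $\rho(10)^2>\rho(8)\rho(12)$, and $H_*$ is positive definite.

A root $\mu=4L+\lambda$ or $\mu=6L+\lambda$ is at fixed nonzero distances from $n-1$ other roots. It is at distances of order $L$ from the remaining $N+n+5$. Hence $c_{\tilde P}(\mu)=O(L^{n-N-1})$.

Multiply the two new rows and columns of $H(\tilde\Lambda,\tilde P)$ by $L^{N/2}$. By \eqref{eq:old} and \eqref{eq:negative}, the result tends to $\operatorname{diag}(H(\Lambda,P),H_*)$. So $H(\tilde\Lambda,\tilde P)$ is positive definite for large $L$. Fix such an $L$. Lemma~\ref{lem:pair} then adds two further elements and yields a good set of size $n+4$.
\qed
\end{pf}

\subsection{Good Sets of Every Size}

For $\Lambda=\{1\}$, we have $P_\Lambda(s)=s(s-2)$, $P_\Lambda'(0)=-2$ and $H(\Lambda,P_\Lambda)=[1]$. This is a good set of size one.

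With the same $\Lambda$ and $\tau=-2$, the polynomial in Lemma~\ref{lem:pair} is $P(s)=s(s^2-4)$. It satisfies $P'(0)=-4$ and $c_P(2)=c_P(-2)=1/2$. That lemma gives a good set of size three.

Starting from sizes one and three, Lemma~\ref{lem:plus-four} gives every odd size. Lemma~\ref{lem:plus-one} then gives every even size.

\subsection{Proof of (i)--(iii)}

Let $\Lambda$ be good of size $n$, and write $P=P_\Lambda$ and $H=H(\Lambda,P)$. Interpolate $s^j$ at the $N+1$ roots $\mu$ of $P$ by Lagrange's formula, and compare the coefficients of $s^N$. This gives
\[
 \sum_\mu\frac{\mu^j}{P'(\mu)}=\begin{cases}0,&0\leq j<N,\\1,&j=N.\end{cases}
\]
Since $c_P(0)=-1$, it follows that
\begin{equation}
 \begin{split}
 \sum_{\alpha,\beta\in\Lambda}H_{\alpha\beta}e^{\alpha t}\overline{e^{\beta t}}
 &=\sum_{\mu\neq0}c_P(\mu)e^{\mu t}\\
 &=1-\frac{P'(0)}{N!}t^N+O(t^{N+1}).
 \end{split}
 \label{eq:contact}
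\end{equation}

Let $\phi(t)\in\R^n$ have the components $e^{\lambda t}$ for real $\lambda\in\Lambda$, together with $\operatorname{Re}e^{\lambda t}$ and $\operatorname{Im}e^{\lambda t}$ for $\lambda\in\Lambda$ with $\operatorname{Im}\lambda>0$. Then $\dot\phi=F_1\phi$ for a real matrix $F_1$ with spectrum $\Lambda$. Moreover, $(e^{\alpha t})_{\alpha\in\Lambda}=U\phi(t)$ for an invertible complex matrix $U$.

Since $H$ is positive definite, so is the real quadratic form
\[
 x\mapsto\sum_{\alpha,\beta}H_{\alpha\beta}(Ux)_\alpha\overline{(Ux)_\beta},\qquad x\in\R^n.
\]
It therefore equals $|Wx|^2$ for an invertible real matrix $W$. Set $y=W\phi$ and $F=WF_1W^{-1}$. Property (i) is the regularity of $\Lambda$. Property (ii) holds with $S=WU^{-1}$. Property (iii) is \eqref{eq:contact}, with $\gamma=-P'(0)/N!>0$.
\qed

\end{document}
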